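# Saddle Flow Dynamics: Lower Bounds on the Memory of Separable Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many virtual variables a distributed saddle flow needs in order to converge to a saddle point of every smooth convex-concave function on $\mathbb R^n\times\mathbb R^m$ that has one. The separable regularization of You and Mallada uses $n+m$. We consider time-invariant laws, linear or not, that update each coordinate from its own value, its own partial derivative and its own virtual variables. If the coordinates without virtual variables follow real-analytic rules with nonzero gain, at least $\min\{n,m\}-2$ virtual variables are necessary. If the rules are only locally Lipschitz, but the law is also stable uniformly over functions, at least $\min\{n,m\}-1$ are necessary. Both bounds are tight up to the additive constant. Two explicit flows without virtual variables show that the obstruction comes from combining separability with convergence to a single point.

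## I. Introduction

Saddle flows descend a function in one group of variables and ascend it in the other [3]. Each coordinate needs only its own partial derivative, which makes these flows a natural basis for distributed optimization. On bilinear functions, however, they can oscillate forever.

You and Mallada [1] remove the oscillation by tying every coordinate to a virtual copy; see also [2], [4]. Their flow is separable, and its trajectories converge to a saddle point of any convex-concave function that has one. The price is $n+m$ additional states. We ask how much of this price a different design could avoid.

Existing impossibility results do not answer this question. Those for uncoupled learning rely on general-sum games [5], [6], and recent topological barriers rely on non-concave ones [7]. The necessity of passivity in [8] concerns linear payoff filters. For monotone problems, the evidence on nonlinear rules points the other way: the Smith and Brown–von Neumann–Nash dynamics approach the equilibrium set with no auxiliary state [9]–[11]. One might therefore expect nonlinearity to replace the virtual variables altogether.

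We show that it can replace very few of them beyond the $\max\{n,m\}$ saved by regularizing only one side. If three minimizing and three maximizing coordinates follow memoryless analytic rules with nonzero gain, then some smooth convex-concave function has a trajectory that does not converge to a saddle point. The rules may differ between coordinates, and the other coordinates may run arbitrary local dynamics. A second theorem covers locally Lipschitz rules under a uniform stability property that the flow of [1] has. To our knowledge, these are the first memory lower bounds for convex-concave problems that allow nonlinear rules.

The obstruction is a drift along the saddle set. A memoryless rule can damp an oscillation only by responding asymmetrically to positive and negative gradients. The same asymmetry turns the oscillation into a slow push, which we redirect so that one coordinate travels back and forth forever.

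Section II defines the class of laws. Section III proves the main lower bound, and Section IV treats nonsmooth rules. Section V gives examples that delimit both results, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm. For a vector field $X$, $XJ$ is the derivative of the function $J$ along $X$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

## II. Problem Formulation

For $S:\mathbb R^n\times\mathbb R^m\to\mathbb R$, write $u=(x,y)$ and $F(u)=(\nabla_xS,-\nabla_yS)$.

**Assumption 1.** $S$ is convex-concave, $F$ is locally Lipschitz, and the set $Z$ of saddle points is nonempty.

Under this assumption $F$ is monotone, and $Z=F^{-1}(0)$ is closed and convex.

**Definition 1 (Convergent Laws).** A *law with $k$ virtual variables* is a system
$$\dot u=-f(u,z,g),\qquad \dot z=h(u,z,g),\qquad g=F(u),$$
with $z\in\mathbb R^k$. The maps $f,h$ are locally Lipschitz and independent of $S$, and $z(0)$ is a prescribed function of $u(0)$. The law is *convergent* if $u(t)$ tends to a point of $Z$ for every $u(0)$ and every $S$ satisfying Assumption 1.

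**Definition 2 (Separable Laws).** A law is *separable* if $z$ splits into possibly empty blocks $z_i$, one per coordinate, such that $\dot u_i$ and $\dot z_i$ depend only on $(u_i,z_i,g_i)$. A coordinate with an empty block is *memoryless* and follows a scalar rule
$$\dot u_i=-f_i(u_i,g_i).$$
It is *regular* if, for at least one $p\in\mathbb R$, the rule is real-analytic near $(p,0)$ and its gain $c_i(p):=\partial_gf_i(p,0)$ is nonzero.

The flow of [1] is separable and convergent, with $k=n+m$. Regular rules include $f_i=g_i$, mirror descent with an analytic coordinatewise metric, and all their analytic perturbations of higher order in $g_i$.

Let $\mathcal S$ be the class of $C^\infty$ convex-concave functions with globally Lipschitz gradient and nonempty compact saddle set. When we define a function of a few memoryless coordinates, we tacitly add $x_i^2/2$ or $-y_j^2/2$ for each remaining coordinate. By separability, the chosen coordinates then form an autonomous system.

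## III. Necessity of Virtual Variables

### A. Main Result

**Theorem 1 (Failure of Memoryless Coordinates).** Let a separable law have at least three regular memoryless coordinates in $x$ and at least three in $y$. Then there are $S\in\mathcal S$ and an initial point from which $u(t)$ does not converge to a saddle point.

Since $k$ virtual variables serve at most $k$ coordinates, the lower bound follows.

**Corollary 2.** A convergent separable law whose memoryless coordinates are regular has $k\ge\min\{n,m\}-2$.

For the rest of this section we fix a law as in Theorem 1 and suppose, for a contradiction, that it converges on all of $\mathcal S$.

### B. Drift on Bilinear Functions

**Lemma 3 (Sign and Asymmetry).** For any separable law that converges on $\mathcal S$:

(a) every memoryless rule satisfies $gf_i(u,g)>0$ for $g\ne0$, and hence $f_i(u,0)=0$;

(b) if $x_i$ and $y_j$ are regular at $p$ and $q$, their rules are not both odd in $g$ near $(p,0)$ and $(q,0)$.

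*Proof.* For (a), take $S=\pm(u_i-p)^2/2$, so that $g_i=u_i-p$. All solutions of the resulting scalar equation tend to $p$, so $f_i(u,u-p)$ has the sign of $u-p$. The point $p$ is arbitrary.

For (b), suppose both rules are odd and take $S=\pm(x_i-p)(y_j-q)$. Near $(p,q)$ the two planar fields are opposite, and their linearizations are centers. Their return maps on a half-line from $(p,q)$ are therefore an increasing map $\Pi$ and its inverse.

A nonconstant convergent trajectory gives a sequence $r_{l+1}=\Pi(r_l)$ decreasing to zero. For $r\in(r_{l+1},r_l]$ we get $\Pi(r)\le r_{l+1}<r$, so $\Pi(r)<r$ for all small $r>0$. The other sign gives $\Pi^{-1}(r)<r$, a contradiction. ∎

In particular, gains at regular points are positive. We next use the classical normal form procedure [14] to produce a function of Chetaev type. It is comparable to the squared amplitude of an oscillation, and it cannot decrease.

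**Lemma 4 (Nondecreasing Amplitude).** After relabeling and translating coordinates, and possibly exchanging the roles of $x$ and $y$, the coordinates $x_1,x_2,x_3,y_1$ are regular at $0$ and the following holds for some $a\neq0$ and $\kappa\in\{\pm1\}$. Put
$$\xi=x_1+ax_2,\quad \eta=y_1,\quad r=\sqrt{\xi^2+\eta^2},\quad G=\operatorname{diag}(c_1(x_1),c_2(x_2)),$$
and let $X_\kappa$ be the field on $(x_1,x_2,y_1)$ induced by $S=\kappa\xi\eta$. Near the origin there are smooth functions $\sigma(x_1,x_2)$ and $J(x_1,x_2,y_1)$ such that:

(a) $(\sigma,\xi)$ are coordinates vanishing at the origin, and $\nabla\sigma^TG\nabla\xi=0$;

(b) $J\ge0$, $J\asymp r^2$ and $X_\kappa J\ge0$.

*Proof.* Expand the six rules in powers of $g$, on intervals where they are analytic with positive gain. By Lemma 3(b), some coefficient of even order is not identically zero. Let $\mu\ge2$ be the least such order. The even part of each rule is then $b_i(u)g^\mu+O(g^{\mu+2})$.

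Replacing $S$ by $-S$ exchanges the roles of $x$ and $y$ and leaves each $g_i$ unchanged. We may therefore assume that $b_1(0)\ne0$ for the coordinate $x_1$, and that all six intervals contain $0$. Write $f_y,c_y$ for the rule and gain of $y_1$, and set
$$\sigma=a\int_0^{x_1}\frac{du}{c_1(u)}-\int_0^{x_2}\frac{du}{c_2(u)}.$$
This gives (a), since $\nabla\sigma=(a/c_1,-1/c_2)$ and $\nabla\xi=(1,a)$.

The field $X_\kappa$ is
$$\dot x_1=-f_1(x_1,\kappa\eta),\qquad \dot x_2=-f_2(x_2,\kappa a\eta),\qquad \dot\eta=-f_y(\eta,-\kappa\xi).$$
Splitting each rule into odd and even parts gives $X_\kappa=\kappa X^o+X^e$, where $X^o,X^e$ do not depend on $\kappa$ and $X^e=O(r^\mu)$. Moreover,
$$X^e\sigma=b(\sigma)\eta^\mu+O(r^{\mu+1}),\qquad b(0)=-a\frac{b_1(0)}{c_1(0)}+a^\mu\frac{b_2(0)}{c_2(0)}.\tag{1}$$
Fix $a\ne0$ small enough that $b(0)\neq0$.

In the coordinates $(\sigma,\xi,\eta)$ we have $X^o=L+O(r^2)$, where
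$$L=-\alpha(\sigma)\eta\,\partial_\xi+c_y(0)\xi\,\partial_\eta$$
and $\alpha$ is the value of $c_1+a^2c_2$ on $\xi=0$. The field $L$ rotates the ellipses on which $Q=c_y(0)\xi^2+\alpha(\sigma)\eta^2$ is constant.

Call a homogeneous polynomial in $(\xi,\eta)$ with coefficients smooth in $\sigma$ a *form*. We use two facts.

- A form $W$ of degree $j$ satisfies $X^oW=LW+O(r^{j+1})$ and $X^eW=O(r^{j+1})$.
- Every form of degree $j$ equals $LW+\beta(\sigma)Q^{j/2}$ for some form $W$ of degree $j$. The second term is its average over the rotation and vanishes for odd $j$.

The second fact follows by expanding in $\zeta=\sqrt{c_y(0)}\,\xi+i\sqrt\alpha\,\eta$ and $\bar\zeta$, because $L$ multiplies $\zeta^p\bar\zeta^q$ by $i(p-q)\sqrt{\alpha c_y(0)}$.

Say that smooth functions $s=\sigma+O(r^2)$ and $I=Q+O(r^3)$ have *order $j$* if $X^os=O(r^j)$ and $X^oI=O(r^{j+2})$. The pair $(\sigma,Q)$ has order 1. Given a pair of order $j$, subtract forms of degrees $j$ and $j+2$ to obtain
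$$X^os=\beta(\sigma)Q^{j/2}+O(r^{j+1}),\qquad X^oI=\gamma(\sigma)Q^{j/2+1}+O(r^{j+3}).$$
At $j=1$ no correction of $s$ is needed, so $s=\sigma+O(r^2)$ is preserved. If $\beta$ and $\gamma$ vanish identically, the new pair has order $j+1$ and we continue. There are two cases.

*Case 1: the procedure stops at some $j<\mu$.* Then $j$ is even, so $j\le\mu-2$, and $(\beta,\gamma)\ne0$ at some $\sigma_0$. Since $X^es=O(r^\mu)$ and $X^eI=O(r^{\mu+1})$, every constant $M$ satisfies
$$X_\kappa(\log I+Ms)=\kappa(\gamma+M\beta)Q^{j/2}+O(r^{j+1}).$$
Choose $M$ and $\kappa$ with $\kappa(\gamma+M\beta)>0$ at $\sigma_0$. Move the origin to the point $\sigma=\sigma_0$, $r=0$, and replace $\sigma$ by $\sigma-\sigma_0$.

*Case 2: the procedure reaches order $\mu$.* By (1), the leading form of $X_\kappa s$ has average $(\kappa\beta+\beta_e)Q^{\mu/2}$, where $\beta_e$ is a positive multiple of $b$. Choose $\kappa$ so that $\kappa\beta(0)+\beta_e(0)\ne0$. We also have $X_\kappa I=O(r^{\mu+1})$, and $\mu+1$ is odd. One more subtraction of forms therefore gives
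$$X_\kappa s=(\kappa\beta+\beta_e)Q^{\mu/2}+O(r^{\mu+1}),\qquad X_\kappa\log I=O(r^\mu).$$
Choose $M$ with the sign of $\kappa\beta(0)+\beta_e(0)$ and with $|M|$ large.

In both cases $X_\kappa(\log I+Ms)>0$ near the origin whenever $r>0$. Thus $J=Ie^{Ms}$ satisfies (b). ∎

### C. A Family of Hard Functions

By Lemma 4, an oscillation of $X_\kappa$ cannot die out while it stays near the origin. We now hold it there with convex walls. The walls are tilted in $x_3$, so their reaction moves that coordinate. Nested convex sets are also the source of the oscillating examples for minimization in [15], although the mechanism there is different.

Choose $d>0$ such that $f_3$ is smooth with positive gain near $[-2d,2d]\times\{0\}$, and put $v=x_3/d$. Define the concave functions
$$\ell_0(v)=5-v^2,\qquad \ell_j(v)=2+2^{-j-2}\big(3+(-1)^jv\big)\quad(j\ge1).$$
On $[-2,2]$ we have $\ell_0\ge1$ and $2<\ell_j<3$ for $j\ge1$.

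For $N\ge2$, the lines $\ell_{N-1}$ and $\ell_N$ have slopes of opposite sign and cross at $v=(-1)^N$. Their common value $2+2^{-N}$ is below that of every earlier $\ell_j$ there. Hence
$$R_N:=\min_{0\le j\le N}\ell_j\quad\text{has the unique maximizer }(-1)^N.\tag{2}$$

The function $\sigma^2+\xi^2$ has positive definite Hessian at the origin. It therefore agrees near the origin with a smooth, convex, coercive function $w(x_1,x_2)\ge0$ with bounded first and second derivatives. To construct $w$, cut off the higher-order terms outside a small ball. Far away, replace the remaining quadratic form by a convex, increasing, eventually affine function of its square root.

Given constants $B,K\ge1$, fix a smooth convex $\varphi$ that vanishes on $(-\infty,0]$, is eventually affine, and satisfies
$$0<\varphi'\le1\ \text{ on }(0,\infty),\qquad \varphi''\ge K\varphi'\ \text{ on }(-\infty,B].\tag{3}$$
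For instance, extend $\varphi'(\tau)=\exp(K(\tau-B)-1/\tau)$ from $(0,B]$.

For $\varepsilon>0$ and weights $\delta_0=1$, $0\le\delta_j\le2^{-j}$, define
$$S_\delta=\kappa\xi\eta+P(x_1,x_2,x_3)-D(\eta),$$
where
$$P=\varepsilon^2\sum_{j\ge0}\delta_j\varphi(\tau_j),\qquad \tau_j=\frac{w}{\varepsilon^2}-\ell_j(v),\qquad D=\varepsilon^2\varphi\Big(\frac{\eta^2}{\varepsilon^2}-1\Big).$$
This function is smooth and convex-concave, with bounded Hessian.

Both $P$ and $D$ are convex, nonnegative and zero at the origin, so $u^TF(u)\ge P+D$. At a zero of $F$ both therefore vanish, together with their gradients. Hence $Z=\{r=0,\ P=0\}$. This set is compact because $P=0$ forces $\tau_0\le0$, so $S_\delta\in\mathcal S$.

In terms of the wall force $\lambda:=\sum_j\delta_j\varphi'(\tau_j)\in[0,2]$, we have
$$(g_1,g_2)=\kappa\eta\nabla\xi+\lambda\nabla w,\qquad g_3=-\frac{\varepsilon^2}{d}\sum_j\delta_j\varphi'(\tau_j)\ell_j'(v),\qquad g_y=-\kappa\xi+D'(\eta).\tag{4}$$

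**Lemma 5 (Infinite Impulse).** The constants $B,K,\varepsilon$ can be chosen so that the following holds for every $\delta$. The trajectory starting from $x_1=x_2=x_3=0$, $\eta=\varepsilon$ stays in a fixed compact set on which $|v|\le2$. If $r(t)\to0$, then $\int_0^\infty\lambda\,dt=\infty$.

*Proof.* We choose $B$, then $K$ and $\varphi$, and finally a small $\varepsilon\le1/K$. Implied constants do not depend on $K,\varphi,\varepsilon$ or $\delta$.

*Step 1: confinement.* At $v=\pm2$ we have $\tau_0\ge\tau_j$ for all $j$, and $|\ell_0'|=4>\sum_{j\ge1}|\ell_j'|$. By (4) and Lemma 3(a), $v\dot v\le0$ there. Thus $|v|\le2$ is invariant.

Let
$$V=\tfrac12\big(x_1^2/c_1(0)+x_2^2/c_2(0)+\eta^2/c_y(0)\big).$$
Near the origin $V\asymp w+\eta^2$. Fix $R>1/c_y(0)$ and $B$ such that, for small $\varepsilon$, $V=R\varepsilon^2$ implies $w+\eta^2\ge8\varepsilon^2$, and $V\le R\varepsilon^2$ implies $w\le B\varepsilon^2$.

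On $\{V\le R\varepsilon^2\}$ the gradients $g_1,g_2,g_y$ are $O(\varepsilon)$, so $f_i=c_i(0)g_i+O(\varepsilon^2)$. Since $P(0,0,x_3)=0$, convexity gives
$$\dot V=-(x_1g_1+x_2g_2+\eta g_y)+O(\varepsilon^3)\le-P-D+O(\varepsilon^3).$$
When $V=R\varepsilon^2$, either $w\ge6\varepsilon^2$ or $\eta^2\ge2\varepsilon^2$. Then $P+D\ge\varphi(1)\varepsilon^2$, and $\dot V<0$ for small $\varepsilon$. So $V\le R\varepsilon^2$ for all time. In particular, Lemma 4 applies along the trajectory, $w=\sigma^2+\xi^2$, and every $\tau_j\le B$.

*Step 2: effect of the walls.* Where $|\eta|\le\varepsilon$, the field on $(x_1,x_2,\eta)$ is $X_\kappa+Y$. The perturbation acts only on $(x_1,x_2)$ and satisfies
$$Y=-\lambda G\nabla w+O\big(\varepsilon\lambda(r+\varepsilon\lambda)\big).$$
Using $\nabla w=2\sigma\nabla\sigma+2\xi\nabla\xi$ and Lemma 4(a), we get
$$Y\xi=O(\lambda r+\varepsilon^2\lambda^2),\qquad Y\sigma=-2\lambda\sigma\,\nabla\sigma^TG\nabla\sigma+O\big(\varepsilon\lambda(r+\varepsilon\lambda)\big).\tag{5}$$
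Since $J$ is smooth and $J\asymp r^2$, we have $\partial_\xi J=O(r)$ and $\partial_\sigma J=O(r^2)$. Together with $X_\kappa J\ge0$, this gives $\dot J\ge-O(\lambda r^2+\varepsilon^2\lambda^2r)$. Because $\varepsilon K\le1$, there is a constant $C$ with
$$\dot J\ge-C\lambda J\qquad\text{whenever } |\eta|\le\varepsilon\text{ and }\varepsilon\lambda\le K\sqrt J.\tag{6}$$

*Step 3: $\varepsilon\lambda<K\sqrt J$ for all time.* This holds initially, where $\lambda=0<J$. Suppose there is a first time of equality. At that time $J>0$, since $r=\lambda=0$ is an equilibrium and cannot be reached in finite time. Hence $\lambda>0$ and $r=O(\varepsilon\lambda/K)$, so $r\le\varepsilon/2$ for large $K$.

Some $\tau_j$ is positive, which gives $w>\varepsilon^2$ and $\sigma^2\ge3\varepsilon^2/4$. Lemma 4(a) gives $X_\kappa\sigma=O(r^2)$, so $X_\kappa w=O(r^2)$. By (4) and (5),
$$\frac{\dot w}{\varepsilon^2}\le-3\lambda\,\nabla\sigma^TG\nabla\sigma+O(\varepsilon+K^{-2})\lambda,\qquad \dot v=O(\varepsilon^2\lambda).$$
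For large $K$ we thus have $\dot\tau_j\le-\nu\lambda$ for all $j$, with $\nu>0$ independent of $K$. Now (3) gives
$$\dot\lambda=\sum_j\delta_j\varphi''(\tau_j)\dot\tau_j\le-\nu K\lambda^2.$$
Combining this with (6), and taking $K>C/\nu$,
$$\frac{d}{dt}\log\frac{\lambda}{\sqrt J}\le\Big(\frac C2-\nu K\Big)\lambda<0.$$
This is impossible at a first time of equality.

*Step 4: conclusion.* By Step 3, $J$ stays positive. If $r\to0$, then (6) holds after some time $T$, so
$$J(t)\ge J(T)\exp\Big(-C\int_T^t\lambda\Big).$$
Since $J\to0$, the integral diverges. ∎

Fix these constants and this initial point. An infinite impulse can be absorbed only where walls of opposite tilt meet.

**Lemma 6 (Location of the Limit).** Let $N\ge2$, and let $\delta_j>0$ exactly for $j\le N$. If the trajectory converges to a saddle point, then $v(t)\to(-1)^N$.

*Proof.* Let $\bar v=\lim v(t)$. At the limit, $r=0$ and $\tau_j\le0$ for all $j\le N$. Call $j\le N$ *active* if $\tau_j\to0$. For large $t$, only active indices contribute to $\lambda$ and $g_3$. Each of them satisfies $\ell_j(\bar v)=R_N(\bar v)$.

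Suppose $\bar v\ne(-1)^N$. By concavity and (2), each active index satisfies
$$\ell_j'(\bar v)\big((-1)^N-\bar v\big)\ge R_N\big((-1)^N\big)-R_N(\bar v)>0.$$
The active slopes are therefore nonzero and share one sign. By (4) and the positive gain of $f_3$, the coordinate $x_3$ is eventually monotone, with $|\dot x_3|$ at least a constant multiple of $\lambda$. Since $x_3$ is bounded, $\int\lambda\,dt<\infty$. This contradicts Lemma 5. ∎

### D. Proof of Theorem 1

We choose positive weights one at a time, starting with $\delta_1=1/2$ and $\delta_2=1/4$. Let $v^N(t)$ be the $v$-component of the trajectory when all weights after $\delta_N$ are zero.

Suppose $\delta_1,\dots,\delta_N$ are chosen. The law converges on $\mathcal S$, so Lemma 6 provides a time $t_N\ge N$, later than all earlier ones, with
$$|v^N(t_N)-(-1)^N|<1/4.$$
By continuous dependence on parameters, we can choose $\delta_{N+1}\in(0,2^{-N-1}]$ with $|v^{N+1}-v^N|\le2^{-N-1}$ on $[0,t_N]$.

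Let $v(t)$ correspond to the full sequence $\delta$. On the compact set of Lemma 5, the truncated fields converge uniformly and share a Lipschitz constant. Hence $v^N\to v$ on bounded time intervals, and
$$|v(t_N)-(-1)^N|<\tfrac14+2^{-N}\le\tfrac12\qquad(N\ge2).$$
So $v(t)$ does not converge, although $S_\delta\in\mathcal S$. This is the desired contradiction. ∎

**Remark.** Theorem 1 also holds when $y$ is projected onto the nonnegative orthant as in [1], provided the three $y$-coordinates are regular at positive points. The proof uses Lemma 3(a) only near regular points, and every portion of a trajectory that it analyzes lies where the projection is inactive.

## IV. Nonsmooth Rules

Theorem 1 does not cover rules with zero gain, or rules with a kink at $g=0$ as in the Smith dynamics. We now allow every locally Lipschitz rule and ask in return for a stability property.

**Definition 3 (Uniform Stability).** A law is *uniformly stable* if for every point $u^\circ$ and $\epsilon>0$ there is $\epsilon'>0$ with the following property. For every $S$ satisfying Assumption 1 with $u^\circ\in Z$, $\|u(0)-u^\circ\|\le\epsilon'$ implies $\|u(t)-u^\circ\|\le\epsilon$ for all $t\ge0$.

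When its virtual variables start at $u(0)$, the flow of [1] has this property with $\epsilon'=\epsilon/\sqrt2$.

**Theorem 7 (Necessity under Uniform Stability).** A separable law that is convergent and uniformly stable cannot have two memoryless coordinates in $x$ and two in $y$. Hence $k\ge\min\{n,m\}-1$.

The proof uses Titchmarsh's convolution theorem [16] in the following form. If $\Delta$ and $M$ are continuous on $[0,E_0]$, $M>0$ on $(0,E_0]$, and $\int_0^E\Delta(e)M(E-e)\,de=0$ for all $E\le E_0$, then $\Delta=0$.

*Proof.* Suppose $x_1,x_2,y_1,y_2$ are memoryless. We show that uniform stability forces their rules to be odd near $g=0$.

*Step 1: fast oscillations.* Fix $u^\circ=(p_1,p_2,q)$ in the coordinates $(x_1,x_2,y_1)$, and fix $a=\pm1$. For large $\omega$, put
$$\alpha=\omega\big(x_1-p_1+a(x_2-p_2)\big),\qquad\beta=\omega(y_1-q),\qquad S=\alpha\beta/\omega.$$
Let $\Phi_i(u,g)=\int_0^gf_i(u,s)\,ds$ and
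$$H(u,\alpha,\beta)=\Phi_1(x_1,\beta)+\Phi_2(x_2,a\beta)+\Phi_y(y_1,-\alpha).$$
Then $\dot\alpha=-\omega\,\partial_\beta H$ and $\dot\beta=\omega\,\partial_\alpha H$.

Freezing $u$ at $u^\circ$ gives a Hamiltonian $H^\circ=U(\beta)+W(\alpha)$ in the fast time $\tau=\omega t$. By Lemma 3(a), $U$ and $W$ increase strictly away from zero. Take $E_0>0$ smaller than all of $\Phi_1(p_1,\pm1)$, $\Phi_2(p_2,\pm1)$ and $\Phi_y(q,\pm1)$. Each level set $H^\circ=E\in(0,E_0]$ is then a periodic orbit of the frozen system. We claim that on each of them
$$\oint f_1(p_1,\beta)\,d\tau=0.\tag{7}$$

Start on such an orbit, of period $T$, at distance $O(1/\omega)$ from $u^\circ$. Uniform stability gives $\sup_t\|u(t)-u^\circ\|\to0$ as $\omega\to\infty$. The function $H$ changes only through its Lipschitz dependence on $u$, so its rate of change is bounded independently of $\omega$ while $(\alpha,\beta)$ stays bounded.

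Consequently, for small $t_0$ and all large $\omega$, the point $(\alpha,\beta)$ stays as close as we wish to the frozen orbit throughout $[0,t_0]$. By Gronwall's inequality, it follows one frozen period closely in each time window of length $T/\omega$. If (7) failed, each window would move $x_1$ by at least $c/\omega$ in the same direction, for some $c>0$. The total displacement would be at least $ct_0/(2T)$, contradicting uniform stability.

*Step 2: oddness.* Let $\beta_-(e)\le0\le\beta_+(e)$ solve $U(\beta)=e$, and put
$$\Delta(e)=\Phi_1(p_1,\beta_+(e))-\Phi_1(p_1,\beta_-(e)).$$
Since $d\alpha\,d\beta=d\tau\,dE$, integrating (7) over the energy gives
$$0=\iint_{H^\circ\le E}f_1(p_1,\beta)\,d\alpha\,d\beta=\int_{W\le E}\Delta\big(E-W(\alpha)\big)\,d\alpha.$$
A second integration gives $\int_0^E\Delta(e)M(E-e)\,de=0$, where $M(e)$ is the length of $\{W\le e\}$. Titchmarsh's theorem yields $\Delta=0$. Thus $\Phi_1(p_1,\cdot)$ takes equal values at $\beta_\pm(e)$, and so does $\Phi_2(p_2,a\,\cdot)$.

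Let $\iota_i$ be the decreasing involution near zero that exchanges points with equal $\Phi_i(p_i,\cdot)$. We have shown that $\iota_2(a\beta)=a\iota_1(\beta)$ for both $a=1$ and $a=-1$. Hence $\iota_1$ is odd, and $-\iota_1$ is an increasing involution, which must be the identity. So $f_1(p_1,\cdot)$ is odd near zero. The neighborhood can be taken locally uniform in $p_1$, because $E_0$ can.

*Step 3: time reversal.* The same argument applies to the rule of $y_1$, using $y_2$ and $x_1$. The functions $S=\pm x_1y_1$ therefore induce opposite fields near the origin. A nonconstant trajectory that converges to the origin for one sign, run backwards, violates stability for the other. ∎

## V. Examples and Tightness

We give three laws. The first matches the lower bounds up to the additive constant. The other two show that Theorem 1 needs both convergence to a point and separability.

### A. One-Sided Regularization

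Assume $n\le m$, by symmetry. Keep only the primal half of the regularization in [1], with $\rho>0$ and $z(0)=x(0)$:
$$\dot x=-\nabla_xS-\tfrac1\rho(x-z),\qquad \dot z=\tfrac1\rho(x-z),\qquad \dot y=\nabla_yS.\tag{8}$$
One-sided auxiliary variables appear in [4]. We include a proof for completeness.

**Proposition 8.** The separable law (8), which has $\min\{n,m\}$ virtual variables, is convergent and uniformly stable.

*Proof.* For $u_\star=(x_\star,y_\star)\in Z$, the function $V=\frac12\|u-u_\star\|^2+\frac12\|z-x_\star\|^2$ satisfies $\dot V\le-\|x-z\|^2/\rho$. This gives boundedness and uniform stability.

On the limit set of a trajectory, $x\equiv z$ by LaSalle's principle. Along solutions in that set, $x$ is therefore constant, $\nabla_xS=0$ and $\dot S=\|\nabla_yS\|^2$. By compactness, the set contains a point where $\nabla_yS=0$ as well. Centering $V$ at this saddle point gives $V\to0$. ∎

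### B. Approaching the Saddle Set without Memory

Let $\psi(s)=s^2/(1+s^2)$ and $\theta(s)=s/\sqrt{1+s^2}$, so that $\psi(s)\le\min\{1,|s|/2\}$. Consider the regular memoryless rules
$$\dot u_i=-g_i-\psi(g_i)\theta(u_i).\tag{9}$$
The next two proofs adapt the Lyapunov technique of [9]–[11]. It rests on the inequality $\dot u^T\dot g\ge0$, which holds almost everywhere by monotonicity.

**Proposition 9.** Let Assumption 1 hold with $Z$ bounded. Then every trajectory of (9) is bounded, and its distance to $Z$ tends to zero.

*Proof.* Let $\Psi(s)=s-\arctan s$ and $H=\sum_i\big(g_i^2/2+\theta(u_i)\Psi(g_i)\big)$. Then $H\ge\|g\|^2/4$ and $\nabla_gH=-\dot u$. Hence
$$\dot H\le-W(u),\qquad W:=\sum_i\theta'(u_i)\Psi(g_i)\big(g_i+\psi(g_i)\theta(u_i)\big).$$
The function $W$ is continuous, nonnegative, and zero only on $Z$. In particular, $g$ stays bounded.

Fix $u_\star\in Z$. We claim that $(u-u_\star)^TF(u)\to\infty$ when $\|u\|\to\infty$ with $F(u)$ bounded. Otherwise it stays bounded along such a sequence, and we may assume $u/\|u\|\to e$. Monotonicity then gives $F(u')^Te\le0$ for every $u'$. Thus $F(u')^T(u'-u_\star-te)\ge0$ for all $u'$ and $t\ge0$. Letting $u'$ approach $u_\star+te$ from each direction shows that $u_\star+te\in Z$, which contradicts boundedness of $Z$.

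Since
$$\tfrac{d}{dt}\tfrac12\|u-u_\star\|^2\le-(u-u_\star)^TF(u)+\sum_i|u_{\star i}|,$$
the claim shows that $u$ is bounded. Then $W(u(t))$ is integrable and uniformly continuous, so it tends to zero. ∎

The law (9) therefore converges whenever the saddle point is unique. No argument based on functions with a unique saddle point could prove Theorem 1. For $n,m\ge3$, the two results together give a bounded trajectory of (9) that approaches $Z$ and never settles.

### C. Converging to a Point without Separability

Now let the coordinates share two scalars, $\|g\|$ and $\|u\|$:
$$\dot u=-g-\frac{\|g\|^2}{1+\|g\|^2}\,\frac{u}{\sqrt{1+\|u\|^2}}.\tag{10}$$
An anchoring weight that depends on the residual appears in [12], for a singular flow started at its anchor. The law (10) is analytic everywhere and may start anywhere.

**Proposition 10.** The law (10), which has no virtual variables, is convergent. Along each trajectory, $\|F(u(t))\|=O(t^{-1/2})$.

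*Proof.* We may assume that $g$ never vanishes, since zeros of $F$ are equilibria. Write $R=\sqrt{1+\|u\|^2}$ and $\psi=\psi(\|g\|)$, so that $\dot u=-g-\chi u$ with $\chi=\psi/R$. For $u_\star\in Z$ and $V=\frac12\|u-u_\star\|^2$,
$$\dot V\le-2\chi V-\chi\,u_\star^T(u-u_\star).\tag{11}$$
Hence $u$ is bounded.

Let $H=\log\|g\|+\frac12\|g\|^2+g^T\nabla R$, for which $\nabla_gH=-\dot u/\psi$. We have $\nabla^2R\succeq R^{-3}I$ and $\nabla^2R\,\nabla R=R^{-3}\nabla R$. Therefore
$$\dot H\le-g^T\nabla^2R\,(g+\psi\nabla R)\le-\frac{\|g\|^2}{2R^3}.$$
Since $e^H\asymp\|g\|$ along the trajectory, $e^{-2H}$ grows at least linearly. This proves the rate and shows that all cluster points lie in $Z$.

We finish with the standard argument for Tikhonov flows [13]. If $\int\chi\,dt<\infty$, then (11) shows that $V$ converges for every $u_\star\in Z$, and we take $u_\star$ to be a cluster point. Otherwise, take $u_\star$ to be the point of $Z$ of least norm. Then $\liminf u_\star^T(u-u_\star)\ge0$, and (11) gives $V\to0$. ∎

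## VI. Conclusion

Among separable laws whose memoryless rules are analytic with nonzero gain, the least number of virtual variables that guarantees convergence lies between $\min\{n,m\}-2$ and $\min\{n,m\}$. Among uniformly stable separable laws with locally Lipschitz rules, it is $\min\{n,m\}-1$ or $\min\{n,m\}$. In both classes, the regularization of [1] can be improved by dropping its larger half, and by at most two variables beyond that. Sharing two scalars removes the need for virtual variables entirely.

We have not determined the exact additive constants. It also remains open whether Theorem 1 holds for all locally Lipschitz rules without a stability assumption.
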